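\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{klemma}{Key Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\ldbl}{\{\!\!\{}
\newcommand{\rdbl}{\}\!\!\}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\wl}[1]{#1\text{-}\mathsf{WL}}
\newcommand{\ign}[1]{#1\text{-}\mathsf{IGN}}
\newcommand{\igns}[1]{#1\text{-}\mathsf{IGN}\text{s}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\td}{td}

\title{The exact expressive power of $k$th-order invariant graph networks\\ of every depth and degree}
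\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant graph networks of order $k$ ($\igns{k}$) are built from equivariant linear layers. Geerts showed that they are bounded by the $k$-dimensional Weisfeiler-Leman test ($\wl{k}$), with $k-1$ rounds per layer. We replace this bound by an exact characterisation that holds at every depth and for equivariant polynomial layers of every degree $p$. It identifies precisely the connected graphs whose homomorphism counts the networks determine. From it we obtain the least Weisfeiler-Leman dimension that bounds the networks. This dimension is $k$ for linear layers, $\lfloor 3k/2\rfloor$ for quadratic layers and $\lfloor 5k/3\rfloor$ for cubic layers. In general it is at most $k+\frac{k}{p}\lfloor p^2/4\rfloor$, with equality when $p$ divides $k$. In the other direction, the networks simulate $\wl{(k+1)}$ if and only if $p\geq k$, and no fixed degree suffices for $\wl{(k+2)}$. For linear layers we show that bounding $d$ layers takes exactly $d(k-1)$ rounds of $\wl{k}$, whereas $d$ layers simulate exactly $d$ rounds.
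\end{abstract}

\section{Introduction}\label{sec:intro}
Graph neural networks are usually compared by the pairs of graphs they can tell apart, and the Weisfeiler-Leman tests provide the scale. We use the non-folklore numbering, in which $\wl{k}$ corresponds to first-order logic with counting and $k$ variables \citep{CFI}. On this scale, message-passing networks have the power of $\wl{2}$ \citep{Xu,Morris}.

The $k$th-order invariant graph networks ($\igns{k}$) of \citet{MaronIGN} store features on $k$-tuples of vertices and update them by arbitrary equivariant linear maps. \citet{MaronPPGN} showed that they simulate $\wl{k}$, and \citet{MaronOpen} asked whether they can do more. They cannot, as was proved by \citet{Chen} for $k=2$ and by \citet{Geerts} for all $k$. The proof of Geerts bounds $d$ layers by $d(k-1)$ rounds of $\wl{k}$. \citet{GR} later derived the $\wl{k}$ bound from a tensor language, in which $d$ layers have summation depth $dk$. \citet{Pacini} gave a recursive formula for the inputs identified by a general equivariant architecture, and showed that all continuous non-polynomial activations are equally strong. These results do not say which graph patterns $d$ layers can count, or whether the factor $k-1$ is needed.

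They also leave open how much of the limitation is due to linearity. Products of tensors are a standard way to gain power without raising the order. A layer that multiplies $k$ tensors of order $k$ reaches $\wl{(k+1)}$ \citep{MaronPPGN}, and this particular layer goes no further \citep{AL}. \citet{Puny} described all equivariant polynomials on matrices and used them to go beyond $\wl{3}$ with tensors of order two. For a given layer, the method of \citet{GR} yields an upper bound in terms of the number of indices, or the treewidth, of an expression for that layer. A layer of order $k$ and degree $p$ involves up to $(p+1)k$ indices. To our knowledge, the optimal bound in terms of $k$ and $p$ was not known.

In this paper we determine the power of $\igns{(k,p)}$, the networks of order $k$ whose layers are arbitrary equivariant polynomial maps of degree at most $p$. The usual $\igns{k}$ are the case $p=1$. We show that the least $m$ for which $\wl{m}$ bounds all $\igns{(k,p)}$ is one more than the largest treewidth of a union of $p+1$ cliques of size $k$. We then prove that this number is at most
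\[
k+\Bigl\lfloor \frac{k}{p}\Bigl\lfloor\frac{p^2}{4}\Bigr\rfloor\Bigr\rfloor,
\]
with equality when $p\leq 3$ or $p$ divides $k$. For $p=1$ we recover the theorem of \citet{Geerts}, including its number of rounds. Behind this lies an exact description of $\igns{(k,p)}$ with $d$ layers in terms of homomorphism counts. For linear layers, the relevant patterns are those with a tree decomposition of height at most $d$ and bags of size at most $k$. For quadratic layers and unbounded depth, they are the patterns of branchwidth at most $k$. The description also shows that the factor $k-1$ is optimal for all $k$ and $d$, and that the degree $k$ used by \citet{MaronPPGN} is the least one that reaches $\wl{(k+1)}$.

Our proofs build on several known ideas. Homomorphism counts were linked to the Weisfeiler-Leman tests by \citet{Dvorak} and \citet{DGR}, and \citet{Zhang} used them to compare other architectures. Our lower bounds use the graphs of \citet{CFI}, in the form given by \citet{Furer} and \citet{Roberson}. Such graphs were combined with cops-and-robber games by \citet{Neuen}, \citet{FSS} and \citet{AF} to show that certain classes of patterns cannot be enlarged. In the last two works, depth counts single vertices, as a Weisfeiler-Leman round does, whereas a layer can sum over many vertices at once. Our uncrossing step adapts arguments of \citet{RS} and \citet{MN}. Tree decompositions of bounded height also govern monotone circuits of bounded depth \citep{Bhargav}, and the role of line graphs in tensor contraction goes back to \citet{MS}.

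\paragraph{Structure of the paper.}
Section~\ref{sec:background} introduces the tests, the patterns and the networks. Section~\ref{sec:express} states and proves the results. Section~\ref{sec:conclude} lists some remaining questions.

\section{Background}\label{sec:background}
We write $[n]:=\{1,\ldots,n\}$ and use $\ldbl\,\rdbl$ for multisets. As in \citet{Geerts}, graphs are directed and vertex-coloured. Colours come from a fixed finite set, so the set $\cG_n$ of graphs with vertex set $[n]$ is finite. Whenever two graphs are compared, they have the same number $n$ of vertices. A graph is \emph{simple} if it is undirected, has no loops and uses one colour. Unless stated otherwise, $k,m,p\geq 1$ and $d,t\geq 0$ are integers.

\subsection{Weisfeiler-Leman}
For $\bar v\in[n]^k$, the initial colour $\chi^{(0)}_{G,k}(\bar v)$ is the isomorphism type of $\bar v$ in $G$. It records the colours of the entries and the equalities and edges between them. Let $\bar v[i/z]$ be $\bar v$ with its $i$th entry replaced by $z$. The colour in round $t+1$ is
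\[
\chi^{(t+1)}_{G,k}(\bar v):=\Bigl(\chi^{(t)}_{G,k}(\bar v),\ \bigl(\ldbl \chi^{(t)}_{G,k}(\bar v[i/z])\mid z\in[n]\rdbl\bigr)_{i\in[k]}\Bigr).
\]
We write $G\equiv^t_{\wl{k}}H$ if every colour of round $t$ occurs equally often in $G$ and in $H$. This implies the same for all earlier rounds. We write $G\equiv_{\wl{k}}H$ if it holds for all $t$.

\subsection{Homomorphism counts}
A \emph{pattern} $P$ consists of a finite set $V(P)$ of vertices and a set of \emph{atoms} of the form $\mathsf{Edge}(x,y)$ or $\mathsf{Col}_c(x)$, with $x,y\in V(P)$. A homomorphism from $P$ to $G$ is a map $V(P)\to V(G)$ that makes all atoms true, and $\hom(P,G)$ is the number of such maps. This number is multiplicative over disjoint unions of patterns. A simple graph is regarded as a pattern without colour atoms.

A \emph{tree decomposition} of $P$ assigns a bag $\beta(u)\subseteq V(P)$ to each node $u$ of a tree. Each vertex, and the vertex set of each atom, must lie in some bag, and the nodes whose bags contain a given vertex must form a subtree. The treewidth $\tw(P)$ is the least possible size of a largest bag, minus one. We use two standard facts. First, every clique lies in a bag. Second, if a node $c$ lies on the tree path from $u$ to $u'$, then every path in $P$ from $\beta(u)$ to $\beta(u')$ meets $\beta(c)$.

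The \emph{treedepth} $\td(P)$ of a simple graph is $0$ if $P$ has no vertices, $1+\min_x\td(P-x)$ if $P$ is connected, and the maximum over the components otherwise. It is monotone under subgraphs, and deleting a vertex lowers it by at most one. We need the following known result.

\begin{theorem}[\citealp{CFI,Grohe,FSS}]\label{thm:td}
If $P$ is a simple graph with $\td(P)>k+t$, then there are simple graphs $G$ and $H$ with $G\equiv^t_{\wl{k}}H$ and $\hom(P,G)\neq\hom(P,H)$.
\end{theorem}

Indeed, \citet{FSS} provide $G$ and $H$ that differ on $P$ but have equal homomorphism counts from all simple graphs of treedepth at most $k+t$. By \citet{Grohe}, they satisfy the same sentences of counting logic of quantifier rank at most $k+t$. A colour of round $t$ is defined by a formula of rank $t$ \citep{CFI}, so the number of $k$-tuples of that colour is expressible with rank $k+t$.

We now define the patterns that correspond to networks. A \emph{$(p,d)$-tree} is a finite rooted tree of height at most $2d$ in which every node at odd depth has between one and $p$ children. Nodes at even depth, including the root, are called \emph{sites}, and the others are called \emph{joints}. A \emph{$(k,p,d)$-decomposition} of $P$ assigns to each site $u$ of a $(p,d)$-tree a bag $\beta(u)\subseteq V(P)$ of size at most $k$ such that:
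\begin{itemize}
\item[(D1)] each vertex, and the vertex set of each atom, lies in some bag;
\item[(D2)] a vertex in the bags of two sites is in the bag of every site on the path between them.
\end{itemize}
The class of patterns with such a decomposition is denoted by $\cT(k,p,d)$. For a joint $s$, we let $\beta(s)$ be the union of the bags of its at most $p+1$ neighbours. With these additional bags, a $(k,p,d)$-decomposition is a tree decomposition.

When $p=1$ the joints can be suppressed. Thus $\cT(k,1,d)$ consists of the patterns that have a rooted tree decomposition of height at most $d$ with bags of size at most $k$.

\begin{remark}\label{rem:bw}
For $k\geq2$, a pattern lies in $\bigcup_d\cT(k,2,d)$ if and only if its underlying simple graph has branchwidth at most $k$. Recall that a branch decomposition is a tree whose inner nodes have degree three and whose leaves are the edges of the graph. The middle set of a tree edge consists of the vertices incident with leaves on both sides of it, and the width is the largest size of a middle set \citep{RS}. Graphs with at most one edge are trivial cases, and isolated vertices can be given sites of their own.

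Given a branch decomposition, make all its nodes joints and subdivide each tree edge by a site holding its middle set. Attach to each former leaf a site holding the two ends of its edge, and root the tree at any site. Conversely, given a $(k,2,d)$-decomposition, attach each edge as a leaf to a site containing it, and expand each site into a tree of maximum degree three. Every tree edge now has an end in the expansion of some site, and by (D2) the bag of that site contains its middle set. It remains to prune unused leaves and suppress nodes of degree two.
\end{remark}

\subsection{Invariant graph networks}
A permutation $\pi$ of $[n]$ acts on tensors $\bA\in\Rb^{n^k\times q}$ by $(\pi\star\bA)_{\pi(\bar v),b}=\bA_{\bar v,b}$. The last index $b\in[q]$ is the \emph{channel}. A \emph{layer of degree $p$} is a map $L:\Rb^{n^k\times q}\to\Rb^{n^k\times q'}$ that commutes with this action and whose output entries are polynomials of degree at most $p$ in the input entries. A $\ign{(k,p)}$ with $d$ layers is a function
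\[
F=M\circ I\circ F^{(d)},\qquad\text{where } F^{(j)}=\sigma\circ L^{(j)}\circ\cdots\circ\sigma\circ L^{(1)}.
\]
Here each $L^{(j)}$ is a layer of degree $p$, the activation $\sigma:\Rb\to\Rb$ is applied entrywise, $I$ is an invariant affine map, and $M$ is a multilayer perceptron, possibly the identity. The weights and the numbers of channels are unrestricted. For $p=1$ these are the $\igns{k}$ studied by \citet{Geerts}.

The input $\bA_G$ has one channel for each isomorphism type of $k$-tuples, holding the indicator of that type. We write $G\equiv^d_{k,p}H$ if $F(\bA_G)=F(\bA_H)$ for every $\ign{(k,p)}$ $F$ with $d$ layers, and $G\equiv_{k,p}H$ if this holds for all $d$.

\section{The expressive power of \texorpdfstring{$\igns{(k,p)}$}{(k,p)-IGNs}}\label{sec:express}
In our notation, the results of \citet{Geerts} and \citet{MaronPPGN} say that, for $k\geq2$,
\begin{equation}\label{eq:known}
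G\equiv^{d(k-1)}_{\wl{k}}H\ \Rightarrow\ G\equiv^d_{k,1}H\ \Rightarrow\ G\equiv^d_{\wl{k}}H.
\end{equation}
Our main result extends the first implication to all degrees, with the optimal dimension. Define
\[
w(k,p):=1+\max\{\tw(U)\mid U\text{ is a union of at most $p+1$ cliques of size at most $k$}\}.
\]

\begin{theorem}\label{thm:main}
Let $k\geq2$ and $w:=w(k,p)$.
\begin{itemize}
\item[(a)] For all graphs $G$ and $H$ and all $d$, $G\equiv^{d(pk-1)}_{\wl{w}}H\Rightarrow G\equiv^d_{k,p}H$.
\item[(b)] There are simple graphs that are not distinguished by $\wl{(w-1)}$ but are distinguished by a $\ign{(k,p)}$ with one layer.
\item[(c)] We have $w\leq k+\bigl\lfloor\frac{k}{p}\lfloor p^2/4\rfloor\bigr\rfloor$, with equality if $p\leq3$ or if $p$ divides $k$.
\end{itemize}
\end{theorem}

The hypothesis in (a) can be weakened to one that is necessary and sufficient.

\begin{theorem}\label{thm:exact}
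For all $k$, $p$ and $d$ the following hold.
\begin{itemize}
\item[(a)] $G\equiv^d_{k,p}H$ if and only if $\hom(P,G)=\hom(P,H)$ for all $P\in\cT(k,p,d)$.
\item[(b)] Let $P$ be a connected simple graph. The implication $G\equiv^d_{k,p}H\Rightarrow\hom(P,G)=\hom(P,H)$ holds for all graphs if and only if $P\in\cT(k,p,d)$.
\end{itemize}
\end{theorem}

For linear layers, it follows that neither number of rounds in~\eqref{eq:known} can be improved.

\begin{theorem}\label{thm:rounds}
Let $k\geq2$ and $d\geq1$.
\begin{itemize}
\item[(a)] The implication $G\equiv^t_{\wl{k}}H\Rightarrow G\equiv^d_{k,1}H$ holds for all graphs if and only if $t\geq d(k-1)$.
\item[(b)] The implication $G\equiv^d_{k,1}H\Rightarrow G\equiv^t_{\wl{k}}H$ holds for all graphs if and only if $t\leq d$.
\end{itemize}
\end{theorem}

So for $k\geq3$, no number of rounds of $\wl{k}$ captures $\igns{k}$ with $d$ layers. In particular, Theorem~\ref{thm:exact}(a) strictly strengthens the first implication of~\eqref{eq:known} even for linear layers. Our last result determines which tests the networks simulate.

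\begin{theorem}\label{thm:simulate}
Let $k\geq2$. The implication $G\equiv_{k,p}H\Rightarrow G\equiv_{\wl{m}}H$ holds for all graphs if and only if either $m\leq k$, or $m=k+1$ and $p\geq k$.
\end{theorem}

The proofs rest on three lemmas. The first describes the functions that the networks compute.

\begin{lemma}\label{lem:hom}
Fix $n$, and let $W$ be the space of functions on $\cG_n$ spanned by $\hom(P,\cdot)$ for $P\in\cT(k,p,d)$. For every $\ign{(k,p)}$ with $d$ layers, the coordinates of $G\mapsto I(F^{(d)}(\bA_G))$ lie in $W$. For every continuous non-polynomial $\sigma$, there is such a network with activation $\sigma$ for which these coordinates span $W$.
\end{lemma}

The second collects two essentially known facts \citep{Dvorak,MaronPPGN}. We prove them because we need the exact numbers of rounds.

\begin{lemma}\label{lem:wl}
Let $G$ and $H$ be graphs.
\begin{itemize}
\item[(a)] Let $P$ have a rooted tree decomposition with bags of size at most $m$, in which the bags along each root-to-leaf path together contain at most $t$ vertices outside the root bag. Then $G\equiv^t_{\wl{m}}H$ implies $\hom(P,G)=\hom(P,H)$.
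\item[(b)] $G\equiv^d_{k,1}H$ implies $G\equiv^d_{\wl{k}}H$.
\end{itemize}
\end{lemma}

The third supplies lower bounds. Note that its two graphs depend on $P$ only.

\begin{klemma}
For every connected simple graph $P$ with at least one edge, there are simple graphs $G_P$ and $H_P$ on a common vertex set such that $\hom(P,G_P)>\hom(P,H_P)$, and such that $G_P\equiv^d_{k,p}H_P$ whenever $P\notin\cT(k,p,d)$.
\end{klemma}

We first derive Theorem~\ref{thm:exact} and parts (a) and (b) of Theorem~\ref{thm:main} from the lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Part (a) follows from Lemma~\ref{lem:hom}, taking $M$ to be the identity for the ``only if'' direction. The ``if'' direction of (b) follows from (a). The ``only if'' direction follows from the Key Lemma, since a single vertex belongs to every class $\cT(k,p,d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
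For (a), assume $G\equiv^{d(pk-1)}_{\wl{w}}H$. By Theorem~\ref{thm:exact}, it suffices to show $\hom(P,G)=\hom(P,H)$ for every $P$ with a $(k,p,d)$-decomposition. We use induction on the number of nodes of the decomposition.

Suppose first that, for some joint $s$, the bags of all children of $s$ are disjoint from the bag of its parent. By (D2), $P$ is then the disjoint union of the pattern on the vertices occurring below $s$ and the pattern on the remaining vertices. For the latter, delete the subtree at $s$. For the former, take the subtree at $s$, re-root it at a child of $s$, and delete $s$ if it has no other child. No node becomes deeper. Both patterns thus have smaller $(k,p,d)$-decompositions, and induction applies.

Otherwise, $|\beta(s)\setminus\beta(u)|\leq pk-1$ for every joint $s$ with parent $u$. Let $U_s$ be the graph on $\beta(s)$ obtained by placing a clique on the bag of each neighbour of $s$. By the definition of $w$, it has a tree decomposition with bags of size at most $w$. Replace $s$ by this decomposition, and attach each neighbour $u'$ of $s$ to a node whose bag contains the clique $\beta(u')$. Doing so for all joints gives a tree decomposition of $P$ with bags of size at most $w$. A root-to-leaf path enters the replacements of at most $d$ joints, and each contributes at most $pk-1$ new vertices. Lemma~\ref{lem:wl}(a) now applies.

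For (b), let $U$ attain the maximum in the definition of $w$. By passing to a component we may assume that $U$ is connected. It has an edge because $w\geq k\geq2$. Taking one of its cliques as the root bag and the others, if any, as children of a single joint shows that $U\in\cT(k,p,1)$. Hence $G_U\not\equiv^1_{k,p}H_U$ by Theorem~\ref{thm:exact}(a). Since $\tw(U)=w-1$, we have $U\notin\cT(w-1,1,d)$ for all $d$. The Key Lemma and Lemma~\ref{lem:wl}(b) give $G_U\equiv_{\wl{(w-1)}}H_U$.
\end{proof}

Intuitively, a site stands for a stored tensor and a joint for a term of a layer, which combines at most $p$ tensors. A site may have arbitrarily many children because activations can form entrywise products.

\begin{example}
Let $k=4$ and $p=2$, and let $f$ be the indicator of the $4$-tuples that form a $4$-clique in a simple graph $G$. Writing $\bar x,\bar y,\bar z$ for pairs of vertices, a quadratic layer computes $g(\bar x,\bar y)=\sum_{\bar z}f(\bar x,\bar z)f(\bar z,\bar y)$. The sum of all entries of the entrywise product $fg$ is $\hom(K_6,G)$. This corresponds to a decomposition of $K_6$ with three sites around one joint. Theorem~\ref{thm:main} says that $\igns{(4,2)}$ are bounded by $\wl{6}$ but not by $\wl{5}$. Theorem~\ref{thm:simulate} says that they nevertheless miss some pairs that $\wl{5}$ distinguishes.
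\end{example}

\subsection{Proof of Lemma~\ref{lem:hom}}\label{subsec:hom}
Fix $n$, $k$ and $p$. A \emph{feature} is a function $f:\cG_n\times[n]^k\to\Rb$. Each channel of $F^{(j)}(\bA_G)$ is a feature. An \emph{algebra} is a vector space of features that contains the constants and is closed under pointwise products. The domain is finite, so by polynomial interpolation the algebra generated by $g_1,\ldots,g_N$ consists of all features $\varphi(g_1,\ldots,g_N)$, where $\varphi:\Rb^N\to\Rb$ is arbitrary.

A \emph{contraction} $\mu$ is given by a set $Y$ and tuples $\bar y_0,\ldots,\bar y_p\in Y^k$ in which every element of $Y$ occurs. It maps features $f_1,\ldots,f_p$ to the feature
\begin{equation}\label{eq:contraction}
\mu(f_1,\ldots,f_p)(G,\bar v):=\sum_{\substack{h:Y\to[n]\\ h(\bar y_0)=\bar v}}\ \prod_{i=1}^p f_i\bigl(G,h(\bar y_i)\bigr).
\end{equation}
Contractions with fewer arguments are obtained by taking $f_i=1$ and $\bar y_i=\bar y_0$ for some indices $i$. Up to renaming $Y$, there are finitely many contractions. The next observation follows the argument of \citet{MaronIGN} for $p=1$ and of \citet{Puny} for $k=2$.

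\begin{observation}\label{obs:basis}
The channels that a layer of degree $p$ can produce from channels $f_1,\ldots,f_q$ are precisely the linear combinations of contractions with arguments among $1,f_1,\ldots,f_q$.
\end{observation}
\begin{proof}
Contractions are equivariant and have degree at most $p$. Conversely, an output channel of a layer is a linear combination of maps that place one monomial $\bA_{\bar y_1,b_1}\cdots\bA_{\bar y_r,b_r}$, with $r\leq p$, at one position $\bar y_0$, and zero elsewhere. By equivariance, we may replace each such map by its average over all permutations of $[n]$. Let $Y$ be the set of entries of $\bar y_0,\ldots,\bar y_r$. The average is a multiple of the sum~\eqref{eq:contraction} restricted to injective $h$. Group the maps $h$ by the partition of $Y$ that they induce. This writes the injective sum as the full sum minus injective sums with smaller $Y$, and induction on $|Y|$ completes the proof.
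\end{proof}

Let $\cA_0$ be the span of the input channels, that is, the algebra of all functions of the isomorphism type. Let $\cA_{j+1}$ be the algebra generated by all contractions with arguments in $\cA_j$. Then $\cA_j\subseteq\cA_{j+1}$. Every $f\in\cA_j$ respects isomorphisms, meaning that $f(G,\bar v)=f(H,\pi(\bar v))$ for every isomorphism $\pi$ from $G$ to $H$.

\begin{observation}\label{obs:algebra}
The channels of $F^{(j)}$ lie in $\cA_j$. If $\sigma$ is continuous and not a polynomial, then the layers can be chosen such that the channels of $F^{(j)}$ span $\cA_j$ for every $j\leq d$.
\end{observation}
\begin{proof}
The first claim follows by induction from Observation~\ref{obs:basis}, since algebras are closed under applying $\sigma$. For the second, suppose that the channels of $F^{(j)}$ span $\cA_j$. Let $\bar g=(g_1,\ldots,g_N)$ list all their contractions. Contractions are multilinear, so $\bar g$ generates $\cA_{j+1}$. By \citet{Leshno}, linear combinations of the functions $z\mapsto\sigma(\theta\cdot z+\theta_0)$ approximate every continuous function on $\Rb^N$ uniformly on compact sets. They therefore span all functions on the finite image of $\bar g$. Hence finitely many features $\sigma(\theta\cdot\bar g+\theta_0)$ span $\cA_{j+1}$. We take the corresponding features $\theta\cdot\bar g+\theta_0$ as the outputs of $L^{(j+1)}$.
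\end{proof}

For $\bar x\in V(P)^k$, let $\hom_{P,\bar x}(G,\bar v)$ be the number of homomorphisms from $P$ to $G$ that send $\bar x$ to $\bar v$. We say that $(P,\bar x)$ has \emph{level $j$} if $P$ has a $(k,p,j)$-decomposition whose root bag is the set of entries of $\bar x$. An empty bag can always be filled with a new isolated vertex. This only multiplies the counts by $n$, so we may assume that all bags are non-empty.

\begin{observation}\label{obs:labelled}
The algebra $\cA_j$ is the span of the features $\hom_{P,\bar x}$ with $(P,\bar x)$ of level $j$.
\end{observation}
\begin{proof}
Denote this span by $\cB_j$. It contains the constant $1$, obtained from $k$ isolated vertices. To multiply $\hom_{P,\bar x}$ and $\hom_{P',\bar x'}$, take the disjoint union of $P$ and $P'$, identify $\bar x$ with $\bar x'$ entry by entry, and merge the two roots. Only vertices of the root bags are identified, so the result has level $j$. Thus $\cB_j$ is an algebra.

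The features in $\cB_0$ depend only on the isomorphism type. They include the indicators of $v_a=v_b$, of $\mathsf{Edge}(v_a,v_b)$ and of $\mathsf{Col}_c(v_a)$, which generate $\cA_0$. Hence $\cB_0=\cA_0$. Assume now that $\cB_j=\cA_j$.

For $\cA_{j+1}\subseteq\cB_{j+1}$, it suffices by multilinearity to consider a contraction $\mu$ of features $\hom_{P_i,\bar x_i}$ of level $j$. Let $P$ arise from the disjoint union of $Y,P_1,\ldots,P_p$ by identifying $\bar x_i$ with $\bar y_i$ entry by entry for all $i\in[p]$. Let $\bar x$ be the image of $\bar y_0$. Then the contraction equals $\hom_{P,\bar x}$. Create a root whose bag consists of the entries of $\bar x$. Give it one joint, whose children are the roots of the decompositions of the $P_i$, and replace every bag by its image in $P$. Within each $P_i$, only vertices of the root bag take part in identifications. Moreover, the path between two neighbours of the joint contains no other site. So (D2) holds, and $(P,\bar x)$ has level $j+1$.

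For the converse, let $(P,\bar x)$ have level $j+1$, and assign each atom to one site whose bag contains its vertices. For a site $u$ at depth two, let $P_u$ consist of the vertices occurring at or below $u$ and the atoms assigned there. Let the $k$-tuple $\bar x_u$ list $\beta(u)$, with repetitions if needed. Then $(P_u,\bar x_u)$ has level $j$. For a joint $s$ at depth one, let $\mu_s$ be the contraction with $Y=\beta(s)$, with $\bar y_0=\bar x$, and with the tuples $\bar x_u$ for the children $u$ of $s$. By (D2), a vertex of $P_u$ outside $\beta(u)$ occurs only below $u$, and a vertex occurring below two different joints at depth one lies in the root bag. Therefore
\[
\hom_{P,\bar x}=f_0\cdot\prod_s\mu_s\bigl(\hom_{P_u,\bar x_u}\bigm| u\text{ a child of }s\bigr),
\]
where $f_0\in\cA_0$ checks the equalities within $\bar x$ and the atoms assigned to the root. The right-hand side lies in $\cA_{j+1}$.
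\end{proof}

A coordinate of the invariant affine map $I$ is a constant plus a weighted sum of entries, in which the weight of an entry $(\bar v,b)$ depends only on $b$ and on the equalities within $\bar v$. These weights are features in $\cA_0$. By Observation~\ref{obs:algebra}, every coordinate of $I(F^{(d)}(\bA_G))$ thus has the form
\begin{equation}\label{eq:readout}
G\mapsto\sum_{\bar v\in[n]^k}f(G,\bar v)\qquad\text{with } f\in\cA_d.
\end{equation}
For the spanning network of Observation~\ref{obs:algebra}, summing each channel gives coordinates that span all functions of this form. Since $\sum_{\bar v}\hom_{P,\bar x}(G,\bar v)=\hom(P,G)$, Observation~\ref{obs:labelled} shows that the functions~\eqref{eq:readout} are exactly the elements of $W$.\hfill\qed

\begin{remark}
The upper bounds do not require polynomial layers. Suppose that the output of a layer at $\bar v$ is an arbitrary function of the multisets $\ldbl(\bA_{\bar v_1,\bullet},\ldots,\bA_{\bar v_p,\bullet})\mid(\bar v,\bar v_1,\ldots,\bar v_p)\in O\rdbl$, where $O$ ranges over the orbits of the symmetric group on $[n]^{(p+1)k}$. This covers maximum aggregation and softmax attention. If the input channels lie in $\cA_j$, then so does the indicator of each value of $\bA_{\bar v,\bullet}$. The multiplicities in the multisets are outputs of a layer of degree $p$ applied to these indicators. Hence the output channels again lie in $\cA_{j+1}$.
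\end{remark}

\subsection{Proof of Lemma~\ref{lem:wl}}
For (a), choose a map $\iota:V(P)\to[m]$ that is injective on every bag. This can be done greedily from the root down. Assign each atom to a node whose bag contains its vertices. For a node $u$ and $\bar v\in[n]^m$, let $N_u(G,\bar v)$ count the maps, defined on the vertices occurring at or below $u$, that satisfy the atoms assigned there and send each $x\in\beta(u)$ to $v_{\iota(x)}$.

Then $N_u$ is a function of the isomorphism type of $\bar v$, multiplied by one factor for each child $u'$. That factor is $N_{u'}$ summed over the coordinates in $\iota(\beta(u')\setminus\beta(u))$. Summing a function of the colour in round $j$ over one coordinate gives a function of the colour in round $j+1$. By induction from the leaves, the function $N_r$ at the root $r$ depends only on $\chi^{(t)}_{G,m}(\bar v)$. Its sum over all $\bar v$ is $n^{m-|\beta(r)|}\hom(P,G)$, which proves (a).

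For (b), take $p=1$ in Section~\ref{subsec:hom}. Summing over one coordinate is a contraction. By induction, the indicator of every colour of round $j$ therefore lies in $\cA_j$. The number of tuples with a given colour in round $d$ thus has the form~\eqref{eq:readout}, and is computed by a network with $d$ layers.\hfill\qed

\subsection{Proof of the key lemma}
Let $P=(V,E)$, and let $E(x)$ be the set of edges at $x$. We construct the two graphs and assume that a network distinguishes them. From the network we extract a tree that may fail to be a decomposition of $P$. We then repair it without changing its shape.

\paragraph{The graphs.}
For $\tau\subseteq E$, the graph $G_\tau$ has the vertices $(x,S)$ with $x\in V$ and $S\subseteq E(x)$ of even size. We call $x$ the \emph{projection} of $(x,S)$. Two vertices $(x,S)$ and $(y,S')$ are adjacent if $xy\in E$ and $xy$ belongs to an even number of the three sets $S$, $S'$ and $\tau$. We write $G_e$ for $G_{\{e\}}$. We put $G_P:=G_\emptyset$ and $H_P:=G_{e_0}$ for an arbitrary edge $e_0$.

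The counting argument is that of \citet{Roberson}. A homomorphism from $P$ to $G_\tau$ projects to an endomorphism of $P$. The homomorphisms over a fixed endomorphism are the solutions of a linear system over $\mathbb{F}_2$. Only the right-hand side depends on $\tau$, and it vanishes for $\tau=\emptyset$. So no endomorphism has more lifts to $H_P$ than to $G_P$. The identity lifts to $G_P$. A lift $x\mapsto(x,S_x)$ to $H_P$ would make $\sum_x|S_x|$ odd, which is impossible. Hence $\hom(P,G_P)>\hom(P,H_P)$.

For $X\subseteq V$, the \emph{$X$-bridges} are the classes of the equivalence relation on $E$ generated by sharing an end outside $X$. A vertex or a tuple of $G_\tau$ lies \emph{over} $X$ if its projection is contained in $X$. If distinct edges $e$ and $e'$ share an end $x$, then mapping each $(x,S)$ to $(x,S\mathbin{\triangle}\{e,e'\})$ and fixing all other vertices is an isomorphism from $G_e$ to $G_{e'}$. Composing such maps gives the following fact.
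\begin{itemize}
\item[$(*)$] If $e$ and $e'$ lie in the same $X$-bridge, then some isomorphism from $G_e$ to $G_{e'}$ preserves projections and fixes every vertex over $X$.
\end{itemize}

\paragraph{From a network to a tree.}
Assume $G_P\not\equiv^d_{k,p}H_P$. We must show that $P\in\cT(k,p,d)$. For $X\subseteq V$ with $|X|\leq k$, define
\[
C_j(X):=\{e\in E\mid f(G_\emptyset,\bar v)\neq f(G_e,\bar v)\text{ for some $f\in\cA_j$ and some $\bar v$ over $X$}\}.
\]

\begin{observation}\label{obs:cover}
The following hold, where all sets $X$ and $X_i$ have size at most $k$.
\begin{itemize}
\item[(a)] $C_j(X)$ is a union of $X$-bridges.
\item[(b)] Every edge in $C_0(X)$ has both ends in $X$.
\item[(c)] For every $X$-bridge $B\subseteq C_{j+1}(X)$ there are $X_1,\ldots,X_p$ with $B\subseteq C_j(X_1)\cup\cdots\cup C_j(X_p)$.
\item[(d)] $C_d(X)=E$ for some $X$.
\end{itemize}
\end{observation}
\begin{proof}
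Part (a) follows from $(*)$, because features in $\cA_j$ respect isomorphisms. For (b), if $e$ has an end outside $X$, then $G_\emptyset$ and $G_e$ induce the same graph on the vertices over $X$.

For (c), pick $e\in B$. Some generator $\mu(f_1,\ldots,f_p)$ of $\cA_{j+1}$ takes different values at $(G_\emptyset,\bar v)$ and $(G_e,\bar v)$, for some $\bar v$ over $X$. Split the sum~\eqref{eq:contraction} according to the projection $\psi:Y\to V$ of $h$, and denote the parts by $\Sigma_\psi(G)$. For some $\psi$ we have $\Sigma_\psi(G_\emptyset)\neq\Sigma_\psi(G_e)$. Let $X_i$ be the set of entries of $\psi(\bar y_i)$.

Now let $e'$ be any edge of $B$. The isomorphism in $(*)$ fixes $\bar v$ and preserves projections, so composing with it permutes the maps $h$ that contribute to $\Sigma_\psi$. Hence $\Sigma_\psi(G_{e'})=\Sigma_\psi(G_e)\neq\Sigma_\psi(G_\emptyset)$. It follows that $f_i(G_{e'},h(\bar y_i))\neq f_i(G_\emptyset,h(\bar y_i))$ for some $i$ and some $h$ with projection $\psi$. This means that $e'\in C_j(X_i)$.

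For (d), some function~\eqref{eq:readout} differs on $G_\emptyset$ and $G_{e_0}$. Hence so does the part of its sum over the tuples with some fixed projection $\bar x\in V^k$. As $P$ is connected, $E$ is a single $\emptyset$-bridge. By $(*)$, this part has the same value on all graphs $G_e$. So $C_d(X)=E$ for the set $X$ of entries of $\bar x$.
\end{proof}

A \emph{pointer system} on a $(p,d)$-tree $T$ specifies, for every node $a$ and every $e\in E$, a node $\rho_a(e)$. This node is a neighbour of $a$ or, if $a$ is a site, possibly $a$ itself. We require:
\begin{itemize}
\item[(P1)] for adjacent nodes $a$ and $b$, the sets $E_{ab}:=\{e\mid\rho_a(e)=b\}$ and $E_{ba}$ are disjoint;
\item[(P2)] for every site $u$, some set $X_u$ of at most $k$ vertices contains both ends of every edge $e$ with $\rho_u(e)=u$, and contains every vertex $x$ for which $\rho_u$ is not constant on $E(x)$.
\end{itemize}

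\begin{observation}\label{obs:pointer}
Some $(p,d)$-tree has a pointer system.
\end{observation}
\begin{proof}
We build the tree from the root down. A site $u$ at depth $2i$ carries a set $X_u$, and we put $C_u:=C_{d-i}(X_u)$. The root carries the set from Observation~\ref{obs:cover}(d). If $i<d$, then $u$ receives one joint for every $X_u$-bridge $B\subseteq C_u$. This joint receives $p$ children, carrying the sets from Observation~\ref{obs:cover}(c).

At a site $u$, edges outside $C_u$ point to the parent. There are no such edges at the root. An edge in $C_u$ points to the joint of its bridge if $i<d$, and to $u$ if $i=d$. At the joint of a bridge $B$, edges outside $B$ point to the parent, and each $e\in B$ points to some child $u'$ with $e\in C_{u'}$. Condition (P1) holds by construction. Condition (P2) follows from Observation~\ref{obs:cover}(a) and (b).
\end{proof}

\paragraph{From the tree to a decomposition.}
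Call a tree edge $ab$ \emph{exact} if $E_{ab}\cup E_{ba}=E$. We make all tree edges exact by uncrossing, in the manner of \citet{RS} and \citet{MN}.

\begin{observation}\label{obs:exact}
If $T$ has a pointer system, then it has one in which all tree edges are exact.
\end{observation}
\begin{proof}
For $D\subseteq E$, let $\partial D$ be the set of vertices incident both with an edge in $D$ and with an edge outside $D$. Let $\lambda(D):=|\partial D|$. The function $\lambda$ is invariant under complementation and submodular, as one checks vertex by vertex. Applying submodularity to $D$ and $E\setminus Z$ gives
\begin{equation}\label{eq:posi}
\lambda(D\setminus Z)+\lambda(Z\setminus D)\leq\lambda(D)+\lambda(Z).
\end{equation}
The \emph{cost} of a pointer system is the sum of $\lambda(E_{ab})$ over all ordered pairs of adjacent nodes.

Consider a tree edge $ab$, and let $Z$ minimise $\lambda$ subject to $E_{ab}\subseteq Z\subseteq E\setminus E_{ba}$. To \emph{redirect along $Z$} is to set $\rho_a(e):=b$ for all $e\in Z$ and $\rho_b(e):=a$ for all $e\notin Z$. This makes $ab$ exact. The sets belonging to other tree edges can only shrink, so (P1) is preserved. We claim that (P2) is also preserved and that no term of the cost increases. The operation is symmetric under exchanging $(a,Z)$ with $(b,E\setminus Z)$, so we only check this at $a$.

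The set $E_{ab}$ becomes $Z$, and $\lambda(Z)\leq\lambda(E_{ab})$. For another neighbour $c$ of $a$, the set $E_{ac}$ becomes $E_{ac}\setminus Z$. We have $E_{ab}\subseteq Z\setminus E_{ac}\subseteq Z$, so $\lambda(Z\setminus E_{ac})\geq\lambda(Z)$ by the choice of $Z$. Then~\eqref{eq:posi} gives $\lambda(E_{ac}\setminus Z)\leq\lambda(E_{ac})$.

If $a$ is a site, put $X'_a:=(X_a\setminus\partial E_{ab})\cup\partial Z$, where $E_{ab}$ refers to the old pointers. Condition (P2) gives $\partial E_{ab}\subseteq X_a$, so $|X_a'|\leq|X_a|\leq k$. Let $x$ be a vertex that (P2) requires for the new pointers. All edges in $Z$ now point to $b$, so $x$ has an edge outside $Z$. If $x$ also has an edge in $Z$, then $x\in\partial Z$. Otherwise $\rho_a$ has not changed on $E(x)$, so $x\in X_a$, and $x\notin\partial E_{ab}$ because $E_{ab}\subseteq Z$. In both cases $x\in X'_a$, which proves the claim.

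Now take a pointer system on $T$ of minimum cost. Let $a$ be the parent of $b$, and let $Z$ be as above. By the claim and minimality, $\lambda(Z)=\lambda(E_{ab})$, so we may choose $Z=E_{ab}$. Redirecting along this set keeps the cost minimum, makes $ab$ exact, and changes pointers only at $b$. Do this for all tree edges in order of increasing depth. A step affects only $ab$ and the edges from $b$ to its children, so the edges treated earlier remain exact.
\end{proof}

Take a pointer system in which all tree edges are exact, and fix $e\in E$. Every tree edge carries exactly one pointer for $e$. Since $T$ has one more node than edges, exactly one node $u(e)$ points to itself, and this node is a site. By (P1), following the pointers never reverses direction. So at every other node, the pointer for $e$ leads towards $u(e)$.

For $x\in V$, let $T_x$ be the smallest subtree containing $u(e)$ for all $e\in E(x)$. For a site $u$, put $\beta(u):=\{x\mid u\in T_x\}$. Then (D1) and (D2) hold. If $x\in\beta(u)$, then either $u=u(e)$ for some $e\in E(x)$, or $u$ is an inner node of the path from $u(e)$ to $u(e')$ for some $e,e'\in E(x)$. In the latter case $\rho_u(e)\neq\rho_u(e')$. In both cases (P2) gives $x\in X_u$. Thus all bags have size at most $k$, and $P\in\cT(k,p,d)$.\hfill\qed

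\subsection{Proof of Theorem~\ref{thm:main}(c)}
\paragraph{Upper bound.}
Let $U$ be the union of cliques on sets $X_1,\ldots,X_{p+1}$ of size at most $k$, some of which may be empty. Every ordering of the indices gives a path decomposition of $U$. The bag of $i$ consists of $X_i$ and of the vertices that lie both in an earlier and in a later set. We find a good ordering by means of weights $\omega$ on pairs of indices.

For each vertex $x$ that lies in at least two sets, arrange the indices of these sets in a cycle. For each of these indices, add $1/2$ to the weight of the pair formed with its successor. A cycle of length two thus adds $1$ to its only pair. The vertex $x$ contributes exactly $1$ to the weighted degree of each of its indices, so all weighted degrees are at most $k$. For disjoint sets $A$ and $B$ of indices, let $\omega(A,B)$ be the total weight between them.

Suppose that $A$ and $B'$ are the sets of indices before and after $i$. If $x$ is in the bag of $i$ but not in $X_i$, then its cycle passes between $A$ and $B'$ at least twice. Hence the bag of $i$ has size at most $k+\omega(A,B')$.

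We choose the ordering greedily. Let $A$ be the set of indices chosen so far and $B$ the rest, with sizes $a$ and $b=p+1-a$. We maintain the inequality
\begin{equation}\label{eq:cut}
\omega(A,B)\leq kab/p,
\end{equation}
which holds for $A=\emptyset$. As the next index, choose $i\in B$ with $\omega(A,\{i\})\geq\omega(A,B)/b$, and put $B':=B\setminus\{i\}$. Then
\[
\omega(A,B')\leq\Bigl(1-\frac1b\Bigr)\omega(A,B)\leq\frac{k}{p}\,a(p-a)\leq\frac kp\Bigl\lfloor\frac{p^2}{4}\Bigr\rfloor .
\]
Bag sizes are integers, so this gives the required bound on the bag of $i$. If $b\geq2$, then
\[
\omega(A\cup\{i\},B')\leq\omega(A,B)+k-2\omega(A,\{i\})\leq k+\Bigl(1-\frac2b\Bigr)\frac{kab}{p}=\frac{k(a+1)(b-1)}{p},
\]
where the last step uses $p=a+b-1$. So~\eqref{eq:cut} is maintained, and the upper bound follows. In view of Remark~\ref{rem:bw}, the case $p=2$ corresponds to the bound of \citet{RS} on treewidth in terms of branchwidth.

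\paragraph{Lower bounds.}
Suppose that $k=rp$ for an integer $r$, which includes the case $p=1$. Replace every edge of $K_{p+1}$ by $r$ parallel copies, and let $U$ be the line graph of the result. It is a union of $p+1$ cliques of size $k$. Given a tree decomposition of $U$, put an edge of $K_{p+1}$ in a bag whenever that bag contains all its $r$ copies. The nodes receiving a given edge form an intersection of subtrees, and the copies of one edge, or of two adjacent edges, form a clique. We therefore obtain a tree decomposition of the line graph of $K_{p+1}$. That graph has treewidth $\lfloor p^2/4\rfloor+p-1$ \citep{HW}. So some original bag has size at least $r(\lfloor p^2/4\rfloor+p)=k+\frac kp\lfloor p^2/4\rfloor$.

For $p=2$, take disjoint sets of sizes $\lfloor k/2\rfloor$, $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Their three pairwise unions have size at most $k$. The cliques on these unions together form a complete graph on $k+\lfloor k/2\rfloor$ vertices.

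For $p=3$, write $k=a_1+a_2+a_3$ with $0\leq a_i\leq\lceil k/3\rceil$. Replace both edges of the $i$th perfect matching of $K_4$ by $a_i$ parallel copies. The line graph is a union of four cliques of size $k$. It has $2k$ vertices, each non-adjacent to at most $\lceil k/3\rceil$ others. Treewidth is at least the minimum degree, so $w(k,3)\geq2k-\lceil k/3\rceil=k+\lfloor2k/3\rfloor$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:rounds}}
The two ``if'' directions follow from Theorem~\ref{thm:main}(a), where $w(k,1)=k$, and from Lemma~\ref{lem:wl}(b). We prove the converses.

\paragraph{Part (a).}
For a non-empty simple graph $Q$, let $Q^+$ be obtained by adding, for every vertex $x$, a set of $k-1$ new vertices that form a clique together with $x$. We claim that $\td(Q^+)\geq\td(Q)+k-1$, and use induction on $|V(Q)|$. We may assume that $Q$ is connected. If $Q$ is a single vertex, then $Q^+=K_k$ has treedepth $k$. Otherwise, choose $y$ with $\td(Q^+)=1+\td(Q^+-y)$, and let $x$ be the vertex of $Q$ whose new clique contains $y$, possibly $x=y$. Since $Q^+-y$ contains $(Q-x)^+$,
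\[
\td(Q^+)\geq1+\td(Q-x)+k-1\geq\td(Q)+k-1.
\]

Put $P_0:=K_k$ and $P_{j+1}:=P_j^+$. Then $\td(P_d)\geq k+d(k-1)$. Also $P_d\in\cT(k,1,d)$, because each new clique can be attached as a bag below a bag containing its old vertex. If $t<d(k-1)$, then Theorem~\ref{thm:td} gives graphs with $G\equiv^t_{\wl{k}}H$ and $\hom(P_d,G)\neq\hom(P_d,H)$. By Theorem~\ref{thm:exact}(a), $G\not\equiv^d_{k,1}H$.

\paragraph{Part (b).}
We need graphs with $G\equiv^d_{k,1}H$ and $G\not\equiv^{d+1}_{\wl{k}}H$. For $k=2$, part (a) gives graphs with $G\equiv^d_{\wl{2}}H$ and $G\not\equiv^{d+1}_{2,1}H$. By the ``if'' direction of (a), these graphs are as required.

Let $k\geq3$ and $N:=2d+2$. Let $P$ be the graph on $[N+k]$ in which distinct vertices are adjacent if they differ by at most $k-1$. The cliques $Q_i:=\{i+1,\ldots,i+k\}$, for $0\leq i\leq N$, form a path decomposition. Rooting it at $Q_{d+1}$ and applying Lemma~\ref{lem:wl}(a) shows that $G_P\not\equiv^{d+1}_{\wl{k}}H_P$. By the Key Lemma, it remains to show that $P\notin\cT(k,1,d)$.

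Consider any tree decomposition of $P$ with bags of size at most $k$. Each $Q_i$ is the bag of some node $u_i$. Fix $i$, and let $c$ be the node common to the three tree paths between $u_0$, $u_i$ and $u_N$. Suppose that some $x\in Q_i$ is missing from $\beta(c)$. Then $x\notin Q_0\cup Q_N$. For each $a\in[k-1]$, follow the path
\[
x,\quad x-a,\quad x-a-(k-1),\quad x-a-2(k-1),\quad\ldots
\]
until it enters $Q_0$. These $k-1$ paths share only $x$, and each meets $\beta(c)$. So $\beta(c)$ contains $k-1$ vertices smaller than $x$ and, by symmetry, $k-1$ vertices larger than $x$. This is impossible, as $2k-2>k$.

Hence $\beta(c)=Q_i$. All $N+1=2d+3$ cliques therefore occur as bags on the path from $u_0$ to $u_N$. A path in a tree of height at most $d$ has at most $2d+1$ nodes, so $P\notin\cT(k,1,d)$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:simulate}}
For the ``if'' direction, suppose that $\wl{m}$ distinguishes $G$ and $H$. By Lemma~\ref{lem:wl}(b) and Theorem~\ref{thm:exact}(a), we have $\hom(P,G)\neq\hom(P,H)$ for some $d$ and some $P\in\cT(m,1,d)$. It suffices to show that $P\in\cT(k,p,d')$ for some $d'$. This is immediate if $m\leq k$.

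Let $m=k+1$ and $p\geq k$. Since $\tw(P)\leq k$, the underlying simple graph of $P$ is a subgraph of a $k$-tree. Such a graph is built from a $k$-clique by repeatedly joining a new vertex $y$ to an existing $k$-clique $K$. We construct a decomposition in which every $k$-clique is the bag of a site, starting with the first clique at the root. When $y$ is joined to $K$, we add a joint below the site of $K$, with $k$ children that have the bags $(K\setminus\{x\})\cup\{y\}$ for $x\in K$. This preserves (D2). Condition (D1) holds because $k\geq2$, so that every edge lies in a $k$-clique. Restricting the bags to $V(P)$ gives the required decomposition.

For the ``only if'' direction, let $m>k$ and assume that the implication holds. Let $P$ consist of an $m$-clique $Q$ and, for each $S\subseteq Q$ of size $m-1$, of $(p+1)k+1$ further vertices with neighbourhood $S$. Then $\tw(P)=m-1$, so $\wl{m}$ distinguishes $G_P$ and $H_P$ by Lemma~\ref{lem:wl}(a). Hence some $\ign{(k,p)}$ distinguishes them, and the Key Lemma yields a $(k,p,d)$-decomposition of $P$ for some $d$. Let $T$ be its tree.

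In the associated tree decomposition, the clique $Q$ lies in a bag. As $m>k$, this is the bag of a joint $s$, and it has size at most $(p+1)k$. For each $S$, some vertex $y$ with neighbourhood $S$ is therefore missing from $\beta(s)$. All bags containing $y$ lie in one component of $T-s$. Let $u$ be the neighbour of $s$ in that component. Every vertex of $S$ occurs both in that component and in $\beta(s)$, so $S\subseteq\beta(u)$. Thus $m=k+1$ and $\beta(u)=S$. There are $k+1$ choices of $S$, and $s$ has at most $p+1$ neighbours. Hence $p\geq k$.\hfill\qed

\section{Conclusion}\label{sec:conclude}
The order, degree and depth of an invariant graph network correspond exactly to the bag size, the branching at joints and the height of a decomposition of the patterns it counts. This gives the optimal Weisfeiler-Leman dimension for layers of every degree, with the theorem of \citet{Geerts} as the linear case. It also settles the exchange rate between linear layers and rounds in both directions.

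Three questions remain. The closed formula in Theorem~\ref{thm:main}(c) is not always attained: it gives $4$ for $k=2$ and $p=4$, whereas $w(2,4)=3$ because graphs with five edges have treewidth at most two. It would be useful to evaluate $w(k,p)$ when $p$ is large compared with $k$. Next, our patterns witnessing the factor $k-1$ have $k^{d+1}$ vertices, and we do not know whether that factor is attained on graphs of size polynomial in $d$. Finally, we have placed no limit on the number of channels, and one may ask how many are needed to attain the power described here.

\end{document}
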